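\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\rmax}{\rho_{\mathrm m}}
\newcommand{\E}{\mathbb E}
\newcommand{\var}{\mathrm{var}}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On Conditional Correlations That Cannot Be Discretized}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the conditional maximal correlations of general random variables cannot always be approximated by those of discrete ones. We give an explicit linear inequality on 26 random variables that holds whenever their joint law is discrete or absolutely continuous, but fails for a degenerate Gaussian vector. With more variables the failure is almost total. For every $\delta>0$ we construct a finite list of conditional maximal correlations and one further maximal correlation. For discrete or absolutely continuous laws, the latter is at most $\delta$ plus $100$ times the largest term of the list. A degenerate Gaussian vector makes it at least $1-\delta$ while the whole list vanishes. For three variables we determine the joint range, within $(0,1)^6$, of the three pairwise and the three conditional maximal correlations, and show that alphabets of size $32$ attain all of it.
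\end{abstract}

\noindent\textbf{Index terms---} Conditional maximal correlation, correlation ratio, discretization, conditional independence, magic square

\section{Introduction}

Two classical measures of dependence are the correlation ratio and the maximal correlation \cite{renyi},
\[
\theta(X;Y)=\sup_g\rho(X;g(Y)),\qquad \rmax(X;Y)=\sup_{f,g}\rho(f(X);g(Y)),
\]
where $\rho$ is the Pearson correlation. Their conditional versions were studied by Yu \cite{yu}. The conditional maximal correlation $\rmax(X;Y|U)$ had earlier been used for Gaussian variables in feedback communication \cite{awkj}, and for discrete variables in the theory of non-local boxes \cite{bg}. Yu's purpose was to treat \emph{arbitrary} random variables. In that generality he obtained tensorization, a data processing inequality, a chain rule and a covariance gap inequality.

How much of the discrete theory can be extended in this way? One might expect all of it. Unconditional maximal correlations converge under fine quantization, so every continuous, non-strict inequality among them passes from finite alphabets to arbitrary variables. Likewise, balanced linear inequalities for Shannon entropy remain true for differential entropy \cite{chan}.

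In this paper, we show that the expectation is false once conditioning is allowed. We exhibit 26 random variables $U,V,Z_1,\dots,Z_{24}$ and a list of 99 conditional maximal correlations among them, with maximum $\eps$, such that
\begin{equation}\label{eq:intro1}
\rmax(U;V)\le\tfrac15+12\eps
\end{equation}
for every discrete or absolutely continuous joint law. A Gaussian vector with singular covariance matrix has $\eps=0$ and $\rmax(U;V)=\frac13$ (Theorem~\ref{thm:26}). Hence no discrete random vector, on finite or countable alphabets, matches the conditional maximal correlations of this Gaussian vector to within $1/100$.

We then amplify the gap (Theorem~\ref{thm:gap}). For each $\delta>0$ there is a list on polynomially many variables in $1/\delta$ such that discrete and absolutely continuous laws satisfy
\begin{equation}\label{eq:intro2}
\rmax(U;V)\le\delta+\frac{\eps}{1-\eps}\qquad\text{whenever }\eps\le\frac1{100},
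\end{equation}
whereas a degenerate Gaussian vector has $\eps=0$ and $\rmax(U;V)\ge1-\delta$. So an argument valid for arbitrary random variables, as those of \cite{yu} are meant to be, can miss the best discrete bound by almost the whole range of $\rmax$.

Finally, we show that there is no such gap among the six correlations $\rmax(X_i;X_j)$ and $\rmax(X_i;X_j|X_k)$ of three variables, when they lie in $(0,1)$. We find their exact joint range, which gives the best possible form of the three-variable covariance gap inequality (Theorem~\ref{thm:three}).

\section{Definition}

All random variables are real-valued or finite tuples of real-valued variables. The empty tuple is a constant. Let $\mathcal H$ be the Hilbert space of zero-mean square-integrable functions on the underlying probability space. Let $L(X)\subseteq\mathcal H$ consist of the functions of $X$, and let $\Pi_X$ be the orthogonal projection onto $L(X)$. For self-adjoint operators, $S\preceq T$ means that $T-S$ is positive semidefinite.

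\begin{defn}[\cite{yu}]
The \emph{conditional maximal correlation} $\rmax(X;Y|U)$ is the least $c\ge0$ such that
\[
|\E[\mathrm{cov}(f,g|U)]|\le c\sqrt{\E[\var(f|U)]\,\E[\var(g|U)]}\quad\text{for all }f\in L(X,U),\ g\in L(Y,U).
\]
For a real $W$ of finite variance, the \emph{conditional correlation ratio} $\theta(W;Y|U)\ge0$ is given by
\[
\theta^2(W;Y|U)=1-\frac{\E[\var(W|Y,U)]}{\E[\var(W|U)]},
\]
and is $0$ if the denominator vanishes.
\end{defn}

\begin{defn}
A random vector $(X_1,\dots,X_n)$ is \emph{dominated} if its law is absolutely continuous with respect to some product of $n$ probability measures on $\mathbb R$.
\end{defn}

\begin{rem}\label{rem:dom}
Every discrete vector is dominated, whatever functional relations hold among its coordinates. So is every vector with a density. A subvector of a dominated vector is dominated. By Fubini's theorem, so is almost every conditional law of one subvector given a disjoint one.
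\end{rem}

Our examples are indexed by the $3\times3$ grid. We call its nine entries \emph{points}, and its three rows and three columns \emph{lines}.

\begin{defn}
A \emph{label} of a line $\ell$ is a sign vector $s\in\{\pm1\}^\ell$ whose product is $+1$ if $\ell$ is a row and $-1$ if $\ell$ is a column. An \emph{array} $\bZ=(Z_{\ell,s})$ consists of 24 real random variables, one for each line and each of its four labels. For a point $x$ and a sign $a$, let
\[
Y_x^a:=(Z_{\ell,s}:\ \ell\ni x,\ s_x=a),
\]
a tuple of four variables. The \emph{defect} $\eps(\bZ|B)$ of the array given $B$ is the largest of the $9+72$ numbers
\begin{align}
&\rmax(Y_x^+;Y_x^-|B), && x\text{ a point},\label{eq:t1}\\
&\rmax(Y_x^{s_x};Y_y^{s_y}|Z_{\ell,s},B), && s\text{ a label of }\ell,\quad \{x,y\}\subset\ell,\ x\ne y.\label{eq:t2}
\end{align}
We write $\eps(\bZ)$ when $B$ is constant.
\end{defn}

\begin{rem}
The signs at any two points of a line are arbitrary and determine the label. So the tuples $Y_x^{s_x}$ and $Y_y^{s_y}$ in \eqref{eq:t2} share only $Z_{\ell,s}$. Deleting it from both changes nothing. Thus every term involves disjoint groups of variables.
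\end{rem}

Several earlier works are close to ours. The loss of unconditional maximal correlation under quantizers with few levels is studied in \cite{dbos}. It is classical that \emph{exact} independence can force Gaussianity: by the Kac--Bernstein theorem \cite{kac}, if $X,Y$ are independent and so are $X+Y,X-Y$, then both are Gaussian. Such a statement does not exclude discrete variables that satisfy the independences approximately. Excluding them is the difficulty here, and we know of no earlier inequality of the type \eqref{eq:intro1} or \eqref{eq:intro2}.

We borrow three ideas. The signed grid is the magic square of Mermin and Peres \cite{mermin,peres}, and the parity computation in Lemma~\ref{lem:arith} is the all-versus-nothing argument in the form given by Abramsky \emph{et al.} \cite{abklm}. Lemma~\ref{lem:gap} adapts the local-to-global spectral method of Garland and \.Zuk \cite{garland,zuk}; see also \cite{kassabov,oppenheim}. Testing a pair by making it conditionally independent given each of several variables, as in Lemma~\ref{lem:test}, is an idea found in \cite{mm}.

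\section{Properties}

\subsection{Basic Properties: Projections, Quantization, and Three Variables}

Subtracting conditional means in the definition gives
\begin{equation}\label{eq:proj}
\rmax(X;Y|U)=\|\Pi_{X,U}\Pi_{Y,U}-\Pi_U\|.
\end{equation}
We use two results from \cite[Theorems 3 and 7]{yu}. First, $\rmax(X;Y|U)$ is the essential supremum over $u$ of the maximal correlation of the conditional law given $U=u$. Second, if $(X,Y,U)$ and $(X',Y',U')$ are independent, then
\begin{equation}\label{eq:tensor}
\rmax(X,X';Y,Y'|U,U')=\max\{\rmax(X;Y|U),\rmax(X';Y'|U')\}.
\end{equation}
The unconditional case of \eqref{eq:tensor} is due to Witsenhausen \cite{wit}.

\begin{rem}
Without conditioning, discretization is harmless. Let $X_i^{(k)}$ be $X_i$ clipped to $[-k,k]$ and rounded down to a multiple of $2^{-k}$. For each index set $A$, the spaces $L(X_A^{(k)})$ increase, and their union is dense in $L(X_A)$ by martingale convergence. Hence $\rmax(X_A^{(k)};X_{A'}^{(k)})$ increases to $\rmax(X_A;X_{A'})$ for all $A,A'$.
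\end{rem}

Next we consider three variables. Write $\bar s:=\sqrt{1-s^2}$ and
\[
\Psi(s,t,c):=\max_{0\le p\le s,\ 0\le q\le t}\{pq+c\,\bar p\,\bar q\}.
\]
The following theorem is proven in Appendix~\ref{app:three}.

\begin{thm}[Joint range for three variables]\label{thm:three}
For six numbers $a_{ij}=a_{ji}$ and $c_{ij}=c_{ji}$ in $(0,1)$, the following are equivalent. Here $\{i,j,k\}=\{1,2,3\}$.
\begin{enumerate}
\item[(a)] Some random variables $X_1,X_2,X_3$ have $\rmax(X_i;X_j)=a_{ij}$ and $\rmax(X_i;X_j|X_k)=c_{ij}$ for all three pairs.
\item[(b)] Statement (a) holds with variables taking at most $32$ values each.
\item[(c)] $a_{ij}\le\Psi(a_{ik},a_{jk},c_{ij})$ for all three pairs.
\end{enumerate}
\end{thm}

\begin{rem}
For three variables, the covariance gap inequality of \cite[Remark 12]{yu} reads $a_{12}\le1-(1-c_{12})\bar a_{13}\bar a_{23}$. Since $pq+\bar p\bar q\le1$, with equality only for $p=q$, condition (c) implies this bound and is strictly stronger unless $a_{13}=a_{23}$. The value $a_{12}=\Psi(a_{13},a_{23},c_{12})$ is attained: take $c_{13},c_{23}$ close to $1$ and note that $\Psi(s,t,c)\ge c$. The necessity of (c) is a Cauchy--Schwarz estimate, akin to the bounds on angles between subspaces in \cite{kassabov}. The content of the theorem is its sufficiency.
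\end{rem}

\begin{rem}
The inequality $\rmax(X;Y,Z)\ge\rmax(X;Y|Z)$, which is part of \cite[Theorem 9]{yu}, is false, and we do not use it. Let $Z\sim\mathrm{Bern}(\eta)$ with $0<\eta<1$. Let $X,Y$ be fair signs that are equal when $Z=1$ and independent when $Z=0$. Then $\rmax(X;Y|Z)=1$ and $\rmax(X;Y,Z)=\sqrt\eta$.
\end{rem}

\subsection{Other Properties: A Correlation Ratio Inequality and Its Failure}

The following inequality is the source of all our separations.

\begin{thm}[Correlation ratio inequality]\label{thm:ratio}
Let $\bZ$ be an array and $B$ a tuple such that $(\bZ,B)$ is dominated. Put $\eps=\eps(\bZ|B)$. Then every real $W$ of finite variance satisfies
\[
\frac1{18}\sum_{x,a}\theta^2(W;Y_x^a|B)\le\frac13+8\eps .
\]
Equivalently,
\begin{equation}\label{eq:mmse}
\frac1{18}\sum_{x,a}\E[\var(W|Y_x^a,B)]\ge\Big(\frac23-8\eps\Big)\E[\var(W|B)].
\end{equation}
\end{thm}

Domination cannot be dropped, as the next example shows.

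\begin{prop}[Gaussian array]\label{prop:gauss}
Let $G_0$ and $G_x$, one for each point $x$, be independent standard Gaussians. Put
\[
Z_{\ell,s}=G_0+\sum_{x\in\ell}s_xG_x .
\]
Then $\eps(\bZ)=0$, and $\var(G_0|Y_x^a)=\frac12$ for all $x,a$. In particular $\theta^2(G_0;Y_x^a)=\frac12$.
\end{prop}

\begin{proof}
Let $\{x,y,z\}$ and $\{x,y',z'\}$ be the row and the column through $x$. The linear span of $Y_x^a$ has the orthogonal basis
\[
G_0+aG_x,\qquad G_y+aG_z,\qquad G_{y'}-aG_{z'}.
\]
The spans for $a=+1$ and $a=-1$ are orthogonal, so the terms \eqref{eq:t1} vanish. Also $\E[G_0|Y_x^a]=(G_0+aG_x)/2$, which gives the conditional variance.

Two labels of a line agree in exactly one point, so the four variables of a line are orthogonal. Fix a line $\ell$, a label $s$ and $x\in\ell$. Within the span of $Y_x^{s_x}$, the orthogonal complement of $Z_{\ell,s}$ is spanned by two variables. One is $Z_{\ell,s'}$, where $s'\ne s$ is the label agreeing with $s$ at $x$. The other is a signed sum of $G_p$ over the two points $p\notin\ell$ of the other line through $x$. For distinct points of $\ell$, the labels $s'$ differ and the other lines are disjoint. So these complements are orthogonal, and the terms \eqref{eq:t2} vanish.
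\end{proof}

We prove Theorem~\ref{thm:ratio} in two steps. A violation forces an \emph{exact} system of linear identities among functions of the array, even though the defect is only small. Such identities are then ruled out by arithmetic.

\begin{defn}
Functions $v_{\ell,s}\in L(Z_{\ell,s})$ form a \emph{consistent family} if, for every point $x$ and sign $a$, the sum
\[
v_x^a:=\sum_{s:\,s_x=a}v_{\ell,s}
\]
is almost surely the same for the two lines $\ell$ through $x$. In that case $v:=v_x^++v_x^-=\sum_sv_{\ell,s}$ depends on neither $x$ nor $\ell$.
\end{defn}

In Proposition~\ref{prop:gauss}, the variables $Z_{\ell,s}$ themselves form a consistent family. The first step is the following lemma, proven in Appendix~\ref{app:gap}.

\begin{lem}[Spectral gap]\label{lem:gap}
Let $\bZ$ be any array with $\eps=\eps(\bZ)<\frac1{40}$. If its only consistent family is zero, then
\[
\sum_{x,a}\Pi_{Y_x^a}\preceq6(1+\eps)(1+20\eps)I .
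\]
\end{lem}

\begin{lem}[Arithmetic obstruction]\label{lem:arith}
Let $\bZ$ be a dominated array with $\rmax(Y_x^+;Y_x^-)\le\eps<\frac19$ for all $x$. Then every consistent family is zero.
\end{lem}

\begin{proof}
\emph{Step 1: the family is discrete.} Let $A$ and $A'$ be the variables of the row and of the column through $x$. Their joint law is absolutely continuous with respect to a product $\mu\otimes\mu'$, and $v_x^a=f(A)=g(A')$ almost surely for some $f,g$. Let $D$ be the countable set of atoms of $\mu'\circ g^{-1}$. By Fubini's theorem, the set where $f=g\notin D$ is $\mu\otimes\mu'$-null. Hence $v_x^a\in D$ almost surely. Since
\[
2v_{\ell,s}=\sum_{x\in\ell}v_x^{s_x}-v,
\]
every $v_{\ell,s}$ is discrete.

\emph{Step 2: its values lie in a finitely generated group.} For an additive subgroup $\Gamma\subset\mathbb R$, call $(\ell,s)$ \emph{bad} at a given outcome if $v_{\ell,s}\notin\Gamma$. Let $N$ be the event that some pair is bad. By Step 1 we can choose $\Gamma$ finitely generated with $p:=\mathbb P(N)<\frac19-\eps$. Let $N_x^a\subseteq N$ be the event that some $(\ell,s)$ with $x\in\ell$ and $s_x=a$ is bad. It is determined by $Y_x^a$. We claim that, up to a null set,
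\begin{equation}\label{eq:cover}
N\subseteq\bigcup_x(N_x^+\cap N_x^-).
\end{equation}
Suppose an outcome lies in $N$ but not in the union. Then bad labels agree at every point where both are defined. In particular, each line has at most one bad label. If $(\ell,s)$ is bad and $x\in\ell$, then $v_x^{s_x}$ is the sum of a number outside $\Gamma$ and a number inside it, so $v_x^{s_x}\notin\Gamma$. By consistency, the other line through $x$ also has a bad label. Hence all six lines have one. These labels fit together into a $3\times3$ sign matrix with all row products $+1$ and all column products $-1$. The product of its nine entries is then both $+1$ and $-1$. This proves \eqref{eq:cover}.

Applying the bound on $\rmax(Y_x^+;Y_x^-)$ to indicators gives $\mathbb P(N_x^+\cap N_x^-)\le p^2+\eps p$. So $p\le9(p+\eps)p$, which forces $p=0$.

\emph{Step 3: descent.} Let $\Lambda$ be the group generated by the differences between possible values of $v_{\ell,s}$, over all $(\ell,s)$. It is a subgroup of $\Gamma$, so it is free abelian of finite rank. We show that $\Lambda=2\Lambda$.

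Fix two atoms of the discrete vector $(v_{\ell,s})$, and let $\Delta$ denote the difference of values at these atoms. If $n(s)$ is the number of minus signs in $s$, then
\[
\sum_{x\in\ell}\Delta v_x^-=\sum_sn(s)\,\Delta v_{\ell,s}.
\]
The number $n(s)$ is even on rows and odd on columns. Summing over the rows gives $\sum_x\Delta v_x^-\equiv0$ modulo $2\Lambda$. Summing over the columns gives $\sum_x\Delta v_x^-\equiv3\Delta v$. Therefore $v$ is constant modulo $2\Lambda$.

A discrete variable that is a function of $Y_x^+$ and also of $Y_x^-$ must be constant, because $\rmax(Y_x^+;Y_x^-)<1$. Since $v_x^+=v-v_x^-$, this applies to $v_x^+$ modulo $2\Lambda$. So every $v_x^a$ is constant modulo $2\Lambda$.

Now fix $(\ell,s)$ and distinct $x,y\in\ell$. We have $v_{\ell,s}=v_x^{s_x}-v_{\ell,s'}$, where $s'_x=s_x$ and $s'_y=-s_y$. So $v_{\ell,s}$ modulo $2\Lambda$ is a function of $Y_y^{s_y}$ and also of $Y_y^{-s_y}$, and it too is constant. Thus $\Lambda=2\Lambda$, which forces $\Lambda=\{0\}$. Each $v_{\ell,s}$ is then a constant of mean zero.
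\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
First let $B$ be constant. It suffices to show
\[
\frac1{18}\sum_{x,a}\Pi_{Y_x^a}\preceq\Big(\frac13+8\eps\Big)I.
\]
If $\eps<\frac1{40}$, Lemmas~\ref{lem:gap} and~\ref{lem:arith} give the bound $\frac13(1+\eps)(1+20\eps)\le\frac13+8\eps$. Otherwise we use $\Pi_{Y_x^+}+\Pi_{Y_x^-}\preceq(1+\eps)I$, which is trivial for $\eps=1$ and follows from Lemma~\ref{lem:sum} in Appendix~\ref{app:gap} for $\eps<1$. This gives the bound $\frac12(1+\eps)$, which is at most $\frac13+8\eps$ for $\eps\ge\frac1{45}$.

Now let $B$ be general. For almost every $b$, the conditional law of $\bZ$ given $B=b$ is dominated by Remark~\ref{rem:dom}. Its defect is at most $\eps$ by the essential supremum formula. Apply the first case to this law and average over $b$ to obtain \eqref{eq:mmse}.
\end{proof}

\section{Application to Discretization}

We now remove the correlation ratios from Theorem~\ref{thm:ratio}, so that only conditional maximal correlations remain.

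\subsection{An Inequality on 26 Variables}

\begin{lem}\label{lem:test}
Let $(B_\nu)$ be a finite family of random variables and let $t\in[0,1]$. Suppose that the average over $\nu$ of $\E[\var(W|B_\nu)]$ is at least $t\,\var(W)$ for every $W\in\mathcal H$. If $\rmax(U;V|B_\nu)\le\eps<1$ for all $\nu$, then $r=\rmax(U;V)$ satisfies
\[
\frac{1-r}{1+r}\ge\frac{1-\eps}{1+\eps}\,t .
\]
\end{lem}

\begin{proof}
We may assume $r>0$. Take unit vectors $f\in L(U)$ and $g\in L(V)$, and put $w=(f+g)/2$ and $d=(f-g)/2$. Let a prime denote the application of $I-\Pi_{B_\nu}$. Then
\[
\|w'\|^2-\|d'\|^2=\langle f',g'\rangle\le\eps\|f'\|\|g'\|\le\eps(\|w'\|^2+\|d'\|^2).
\]
Hence $(1-\eps)\|w'\|^2\le(1+\eps)\|d\|^2$. Averaging over $\nu$ gives $(1-\eps)t\|w\|^2\le(1+\eps)\|d\|^2$. Since $2\|w\|^2=1+\langle f,g\rangle$ and $2\|d\|^2=1-\langle f,g\rangle$, the claim follows on letting $\langle f,g\rangle\to r$.
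\end{proof}

\begin{thm}\label{thm:26}
For an array $\bZ$ and real random variables $U,V$, let $\eps$ be the largest of $\eps(\bZ)$ and the 18 numbers $\rmax(U;V|Y_x^a)$.
\begin{enumerate}
\item[(a)] If $\bZ$ is dominated, then $\rmax(U;V)\le\frac15+12\eps$.
\item[(b)] There is a degenerate Gaussian vector $(\bZ,U,V)$ with $\eps=0$ and $\rmax(U;V)=\frac13$.
\end{enumerate}
\end{thm}

\begin{rem}
Replacing the maximum $\eps$ by the sum of the 99 terms turns (a) into a linear inequality. By (a), the degeneracy in (b) is unavoidable.
\end{rem}

\begin{proof}
(a) The claim is trivial for $\eps\ge\frac1{15}$. Otherwise, Theorem~\ref{thm:ratio} and Lemma~\ref{lem:test} show that $r=\rmax(U;V)$ satisfies
\[
\frac{1-r}{1+r}\ge(1-2\eps)\Big(\frac23-8\eps\Big)\ge\frac{2-28\eps}3 .
\]
Since $5-28\eps>3$, we obtain
\[
r\le\frac{1+28\eps}{5-28\eps}=\frac15+\frac{168\eps}{5(5-28\eps)}\le\frac15+12\eps .
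\]

(b) Take the array of Proposition~\ref{prop:gauss} and an independent $\xi\sim\mathcal N(0,\frac12)$. Put $U=G_0+\xi$ and $V=G_0-\xi$. Their conditional covariance given $Y_x^a$ is $\frac12-\frac12=0$, so they are conditionally independent. Their Pearson correlation is $\frac13$. For a Gaussian pair this equals the maximal correlation \cite[Theorem 6]{yu}.
\end{proof}

\begin{cor}
No discrete or absolutely continuous random vector matches all the conditional maximal correlations of the Gaussian vector in Theorem~\ref{thm:26}(b) to within $1/100$.
\end{cor}

\begin{proof}
A match to within $\eta$ gives $\frac13-\eta\le\frac15+12\eta$, so $\eta\ge\frac2{195}$.
\end{proof}

\subsection{Impossibility Result}

Nesting arrays makes the \emph{ratio} between the dominated and the Gaussian estimation errors arbitrarily large. A long approximate Markov chain then turns this ratio into an additive gap close to $1$.

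Fix an integer $h\ge1$, and put $m=10h$ and $K=2^{9h}$. A \emph{word} is a finite sequence of pairs $(x,a)$, so there are $18^d$ words of length $d$. We use real variables $U_0,\dots,U_K$, and one array $\bZ_{i,\nu}$ for each $1\le i\le K$ and each word $\nu$ of length less than $m$. This makes $2^{O(h)}$ variables in all. Let $B_{i,\emptyset}$ be the empty tuple. If $\nu'$ is $\nu$ followed by $(x,a)$, let $B_{i,\nu'}$ consist of $B_{i,\nu}$ and the tuple $Y_x^a$ of $\bZ_{i,\nu}$. Let $\eps$ be the largest of the following conditional maximal correlations:
\begin{enumerate}
\item[(i)] those that define $\eps(\bZ_{i,\nu}|B_{i,\nu})$, for all $i$ and all words of length less than $m$;
\item[(ii)] $\rmax(U_{i-1};U_i|B_{i,\nu})$, for all $i$ and all words of length $m$;
\item[(iii)] $\rmax(U_p;U_q|U_{(p+q)/2})$, for all dyadic intervals $[p,q]\subseteq[0,K]$ of length at least $2$.
\end{enumerate}
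Here a dyadic interval of length $2^j$ has endpoints that are consecutive multiples of $2^j$.

\begin{thm}\label{thm:gap}
Let $\delta=2^{1-h}$.
\begin{enumerate}
\item[(a)] If the vector of all these variables is dominated and $\eps\le\frac1{100}$, then
\[
\rmax(U_0;U_K)\le\delta+\frac{\eps}{1-\eps}.
\]
Consequently, every dominated vector satisfies $\rmax(U_0;U_K)\le\delta+100\eps$.
\item[(b)] There is a degenerate Gaussian vector with $\eps=0$ and $\rmax(U_0;U_K)\ge1-\delta$.
\end{enumerate}
\end{thm}

\begin{rem}
The dependence on $\eps$ in the first bound of (a) is optimal to first order. Let $U_0,U_K$ be fair signs with correlation $c$, and let all other variables be constant. Then $\rmax(U_0;U_K)=\eps=c$.
\end{rem}

\begin{proof}
(a) Fix $i$. Apply \eqref{eq:mmse} at every word of length less than $m$. By induction on the length, the average of $\E[\var(W|B_{i,\nu})]$ over words of length $m$ is at least $(\frac23-8\eps)^m\var(W)$, for every $W\in\mathcal H$. Lemma~\ref{lem:test} and the terms (ii) now give
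\[
\rmax(U_{i-1};U_i)\le s_0:=1-\frac{1-\eps}{1+\eps}\Big(\frac23-8\eps\Big)^m .
\]

Define $s_{j+1}=\eps+(1-\eps)s_j^2$. We claim that $\rmax(U_p;U_q)\le s_j$ for every dyadic interval of length $2^j$. Assume this for $j$, and let $[p,q]$ have length $2^{j+1}$. Take unit vectors $f\in L(U_p)$ and $g\in L(U_q)$, and let $\Pi$ be the projection onto $L(U_{(p+q)/2})$. Put $\sigma=\frac12(\|\Pi f\|^2+\|\Pi g\|^2)$, so that $\sigma\le s_j^2$. By (iii),
\[
\langle f,g\rangle\le\|\Pi f\|\|\Pi g\|+\eps\|f-\Pi f\|\|g-\Pi g\|\le\sigma+\eps(1-\sigma)\le s_{j+1}.
\]
This proves the claim.

The recursion has the fixed points $s_*=\eps/(1-\eps)$ and $1$. Since $s_*<s_0<1$, all $s_j$ lie strictly between them. Moreover,
\[
s_{j+1}-s_*=(1-\eps)(s_j-s_*)(s_j+s_*),\qquad 1-s_{j+1}=(1-\eps)(1-s_j)(1+s_j).
\]
So $u_j=(s_j-s_*)/(1-s_j)$ satisfies
\[
\frac{u_{j+1}}{u_j}=\frac{s_j+s_*}{1+s_j}\le\frac{1+s_*}2=\frac1{2-2\eps}.
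\]
Using $u_0\le1/(1-s_0)$, we conclude that
\[
s_{9h}-s_*\le u_{9h}\le\frac{1+\eps}{1-\eps}\Big[(2-2\eps)^9\Big(\frac23-8\eps\Big)^{10}\Big]^{-h}.
\]
The bracket decreases in $\eps$, and at $\eps=\frac1{100}$ it exceeds $467\times0.0048>2$. Hence $s_{9h}\le s_*+2^{1-h}$, as required. The bound $\delta+100\eps$ follows for $\eps\le\frac1{100}$ and is trivial otherwise.

(b) Let $U_0,\dots,U_K$ be a stationary zero-mean Gauss--Markov chain with variance $1+2^{-m}$ and one-step correlation $r=(1-2^{-m})/(1+2^{-m})$. The terms (iii) vanish, and
\[
\rmax(U_0;U_K)\ge r^K\ge1-K2^{1-m}=1-\delta .
\]
For each $i$, the variables $W_i=(U_{i-1}+U_i)/2$ and $\xi_i=(U_{i-1}-U_i)/2$ are independent, with variances $1$ and $2^{-m}$.

We build the arrays $\bZ_{i,\nu}$ from $W_i$ and fresh Gaussians, by induction on the length $d$ of $\nu$. We maintain the property that $R=W_i-\E[W_i|B_{i,\nu}]$ has variance $2^{-d}$. Let $\bZ_{i,\nu}$ be the array of Proposition~\ref{prop:gauss}, formed from $G_0=2^{d/2}R$ and nine fresh standard Gaussians. The pair $(R,\bZ_{i,\nu})$ is independent of $B_{i,\nu}$, so the terms (i) vanish. Conditioning further on any $Y_x^a$ halves the variance of $R$, so the property persists.

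For a word of length $m$, the variable $\xi_i$ is independent of $(W_i,B_{i,\nu})$. The conditional covariance of $U_{i-1}=W_i+\xi_i$ and $U_i=W_i-\xi_i$ given $B_{i,\nu}$ is therefore $2^{-m}-2^{-m}=0$. So the terms (ii) vanish as well.
\end{proof}

\section{Concluding Remarks}

Discrete random variables obey inequalities for conditional maximal correlation that general random variables violate, and the violation can be arbitrarily close to total. The reason is that approximate conditional independence, measured by $\rmax$, can force exact linear identities. Gaussian variables can satisfy these identities, and nonconstant discrete ones cannot. An inequality proven for discrete variables therefore cannot be extended to the generality of \cite{yu} by a limiting argument alone.

Several questions remain. The least number of variables for which a separation occurs is at most 26, and we have not determined it. Theorem~\ref{thm:three} excludes a separation only for the six correlations it covers, and does not treat terms such as $\rmax(X_1;X_2,X_3)$. We do not know the best constant in place of $\frac15$ in Theorem~\ref{thm:26}. Nor do we know whether finite alphabets obey a continuous, non-strict inequality that countable alphabets violate.

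\appendix

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

For a closed subspace $H$, let $P_H$ be the orthogonal projection onto it. We need a standard fact about almost orthogonal subspaces.

\begin{lem}\label{lem:sum}
Let $H_1,\dots,H_k$ be closed subspaces with $\|P_{H_i}P_{H_j}\|\le\eta$ for $i\ne j$, where $(k-1)\eta<1$. Then the sum $H=H_1+\dots+H_k$ is direct and closed, and
\[
\Big\|\sum_iP_{H_i}-P_H\Big\|\le(k-1)\eta,\qquad\sum_iP_{H_i}\preceq(1+(k-1)\eta)P_H .
\]
\end{lem}

\begin{proof}
Let $T:\bigoplus_iH_i\to\mathcal H$ be the addition map. Then $\|T^*T-I\|\le(k-1)\eta<1$, so $T$ is injective with closed range $H$. The operator $TT^*=\sum_iP_{H_i}$ vanishes on $H^\perp$. On $H$ it is unitarily equivalent to $T^*T$.
\end{proof}

Put
\[
E_x=L(Y_x^+)+L(Y_x^-),\qquad D_\ell=\sum_sL(Z_{\ell,s}).
\]
Then $D_\ell\subseteq E_x$ for $x\in\ell$. Two labels of $\ell$ differ at some point, so by \eqref{eq:t1} the four summands of $D_\ell$ satisfy the hypothesis of Lemma~\ref{lem:sum} with $\eta=\eps$. So do the two summands of $E_x$. Hence these sums are direct and closed, and
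\[
\Big\|P_{E_x}-\sum_a\Pi_{Y_x^a}\Big\|\le\eps,\qquad\Big\|P_{D_\ell}-\sum_s\Pi_{Z_{\ell,s}}\Big\|\le3\eps .
\]
Let $x\ne y$ lie on $\ell$. By \eqref{eq:proj} and \eqref{eq:t2}, each label satisfies $\|\Pi_{Y_x^{s_x}}\Pi_{Y_y^{s_y}}-\Pi_{Z_{\ell,s}}\|\le\eps$. The four labels realize each sign pair $(s_x,s_y)$ once. Therefore
\begin{equation}\label{eq:comm}
\|P_{E_x}P_{E_y}-P_{D_\ell}\|\le\eps+(1+\eps)\eps+4\eps+3\eps\le10\eps .
\end{equation}

\emph{The local estimate.} Put $Q_x=I-P_{E_x}$, $S_\ell=\sum_{x\in\ell}Q_x$ and $S=\sum_xQ_x$. For $x\in\ell$, the operator $P_{E_x}-P_{D_\ell}$ projects onto the orthogonal complement of $D_\ell$ in $E_x$. The product of two of these projections is the operator in \eqref{eq:comm}. So Lemma~\ref{lem:sum} with $k=3$ gives
\[
\sum_{x\in\ell}(P_{E_x}-P_{D_\ell})\preceq(1+20\eps)(I-P_{D_\ell}).
\]
Thus $S_\ell\succeq(2-20\eps)(I-P_{D_\ell})$. Since $S_\ell$ vanishes on $D_\ell$, it follows that $S_\ell^2\succeq(2-20\eps)S_\ell$. Every point lies on two lines, so
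\begin{equation}\label{eq:local}
\sum_\ell S_\ell^2\succeq(4-40\eps)S .
\end{equation}

\emph{The global estimate.} Any vectors $q_x$ indexed by the grid satisfy
\[
\sum_\ell\Big\|\sum_{x\in\ell}q_x\Big\|^2\le3\sum_x\|q_x\|^2+\frac13\Big\|\sum_xq_x\Big\|^2 .
\]
Indeed, the difference of the two sides is $3\sum_x\|q_x-\mu_{\mathrm{row}(x)}-\mu_{\mathrm{col}(x)}+\mu\|^2$, where $\mu_\ell$ is the mean over $\ell$ and $\mu$ is the overall mean. Taking $q_x=Q_xw$ for arbitrary $w$ gives $\sum_\ell S_\ell^2\preceq3S+\frac13S^2$. Combining this with \eqref{eq:local}, we obtain
\[
S^2\succeq3(1-40\eps)S .
\]
As $S\succeq0$, its spectrum lies in $\{0\}\cup[3(1-40\eps),\infty)$. An isolated point of the spectrum is an eigenvalue. So either $S\succeq3(1-40\eps)I$, or $S$ has a nonzero kernel.

\emph{The kernel.} Suppose $Sv=0$ with $v\ne0$. Then $v$ lies in every $E_x$. For distinct $x,y\in\ell$, the vector $v-P_{D_\ell}v$ is fixed by $P_{E_x}P_{E_y}-P_{D_\ell}$, whose norm is less than $1$ by \eqref{eq:comm}. Hence $v\in D_\ell$ for every line, and we can write $v=\sum_sv_{\ell,s}$ with $v_{\ell,s}\in L(Z_{\ell,s})$. Grouping the terms by $s_x$ decomposes $v$ along $L(Y_x^+)+L(Y_x^-)$. This sum is direct, so the two lines through $x$ give the same decomposition. Thus $(v_{\ell,s})$ is a nonzero consistent family, contrary to the hypothesis.

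Hence $S\succeq3(1-40\eps)I$, that is, $\sum_xP_{E_x}\preceq6(1+20\eps)I$. Since $\sum_a\Pi_{Y_x^a}\preceq(1+\eps)P_{E_x}$, the lemma follows. \qed

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}

Clearly (b) implies (a). Assume (a), and take unit vectors $f\in L(X_i)$ and $g\in L(X_j)$. Put $p=\|\Pi_{X_k}f\|\le a_{ik}$ and $q=\|\Pi_{X_k}g\|\le a_{jk}$. Splitting $f$ and $g$ along $L(X_k)$ and its complement gives $\langle f,g\rangle\le pq+c_{ij}\bar p\bar q$. This proves (c).

It remains to show that (c) implies (b). We use two facts about $\Psi$, for $s,t\in(0,1)$ and $c\in[0,1]$:
\begin{align}
\Psi(s,t,c)^2&\le s^2+c^2\bar s^2,\label{eq:F1}\\
\Psi(s,t,c)&=st+c\,\bar s\,\bar t\qquad\text{if }ct\bar s\le s\bar t\text{ and }cs\bar t\le t\bar s.\label{eq:F2}
\end{align}
The first follows from the Cauchy--Schwarz inequality. For the second, $pq+c\bar p\bar q$ is concave in $(p^2,q^2)$, and the two conditions say that its partial derivatives at $(s^2,t^2)$ are nonnegative.

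We combine two kinds of binary triples. For binary variables, the maximal correlation is the absolute value of the Pearson correlation.

\emph{Triples of the first kind.} Let $\alpha_{ij}\in(0,1)$ satisfy $\alpha_{ij}\ge\alpha_{ik}\alpha_{jk}$ for all three pairs. Put $l_i=\sqrt{\alpha_{ij}\alpha_{ik}/\alpha_{jk}}\le1$. Let $X_i=TN_i$, where $T,N_1,N_2,N_3$ are independent signs with $\E T=0$ and $\E N_i=l_i$. Then $\rmax(X_i;X_j)=l_il_j=\alpha_{ij}$. Given either value of $X_k$, the covariance of $X_i,X_j$ is $l_il_j(1-l_k^2)$, and the variance of $X_i$ is $1-\alpha_{ik}^2$. Hence
\[
\rmax(X_i;X_j|X_k)=\gamma_{ij}:=\frac{\alpha_{ij}-\alpha_{ik}\alpha_{jk}}{\bar\alpha_{ik}\,\bar\alpha_{jk}} .
\]

\emph{Triples of the second kind.} Let $X_k\sim\mathrm{Bern}(\eta)$. Given $X_k$, let $X_i,X_j$ be fair signs with correlation $c_{ij}X_k$. Then $\rmax(X_i;X_j|X_k)=c_{ij}$. Moreover $\rmax(X_i;X_j)=c_{ij}\eta$, each of $X_i,X_j$ is independent of $X_k$, and
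\[
\rmax(X_i;X_k|X_j)=\rmax(X_j;X_k|X_i)=c_{ij}\sqrt{\frac{\eta(1-\eta)}{1-c_{ij}^2\eta^2}}\le\sqrt\eta .
\]

By \eqref{eq:tensor}, putting independent triples side by side takes the coordinatewise maximum of the six correlations. We use three triples of the second kind, one for each pair, with $\sqrt\eta$ smaller than all six prescribed numbers. It then suffices to find at most two triples of the first kind that satisfy $\alpha_{ij}\le a_{ij}$ and $\gamma_{ij}\le c_{ij}$, and that together attain every $a_{ij}$. Each variable will consist of at most five bits.

\emph{Case 1: $a_{ij}\ge a_{ik}a_{jk}$ for all three pairs.} Take $\alpha=a$. With $s=a_{ik}$ and $t=a_{jk}$,
\[
s\bar t-\gamma_{ij}t\bar s=\frac{s-a_{ij}t}{\bar t}\ge0,
\]
and the same holds with $s,t$ exchanged. So \eqref{eq:F2} applies to every $c\le\gamma_{ij}$. If $c_{ij}<\gamma_{ij}$, it gives $\Psi(s,t,c_{ij})<st+\gamma_{ij}\bar s\bar t=a_{ij}$, contradicting (c). Hence $\gamma_{ij}\le c_{ij}$.

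\emph{Case 2: one of these inequalities fails, say $a_{12}<a_{13}a_{23}$.} Use the two triples
\[
(\alpha_{12},\alpha_{13},\alpha_{23})=(a_{12},\ a_{13},\ a_{12}/a_{13})\quad\text{and}\quad(a_{12},\ a_{12}/a_{23},\ a_{23}).
\]
Both satisfy $\alpha\le a$ and $\alpha_{12}=\alpha_{13}\alpha_{23}$. So they are admissible and have $\gamma_{12}=0$. For $i=1,2$,
\[
\gamma_{i3}^2=\frac{\alpha_{i3}^2-a_{12}^2}{1-a_{12}^2}\le\frac{a_{i3}^2-a_{12}^2}{1-a_{12}^2}\le c_{i3}^2,
\]
where the last step follows from (c) and \eqref{eq:F1} with $s=a_{12}$. Together the two triples attain all three $a_{ij}$. \qed

\end{document}
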